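# On the Unimodality of the Likelihood under Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffalon et al. (2022a) state that the likelihood of selection-biased data in a structural causal model has no local maxima besides the global ones, and that these are exactly the models compatible with the data. This theorem cannot be proved at full strength, because its first half is false. Two variables and three records give a counterexample, on which causal expectation-maximisation converges to a wrong answer. We give short, self-contained proofs of a corrected theorem. The second half holds whenever a compatible model exists, once the frequency estimates are amended. The first half holds for quasi-Markovian models that leave the distribution of the unselected states unconstrained. Neither of these two hypotheses can be dropped.

## 1. Introduction

Table 1 describes three patients by two independent attributes, $X$ and $Y$. Records in the states $(1,0)$ and $(2,1)$ are lost, and only their total number is known. The analyst therefore sees one record $(0,0)$ and knows that two more are missing.

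| $X$ | $Y$ | Selected | # |
|:-:|:-:|:-:|:-:|
| 0 | 0 | yes | 1 |
| 1 | 0 | no | (2) |
| 2 | 0 | yes | 0 |
| 0 | 1 | yes | 0 |
| 1 | 1 | yes | 0 |
| 2 | 1 | no | (0) |

*Table 1: A biased dataset. Of the counts in parentheses, only the sum is available.*

Attributing both lost records to $(1,0)$ explains the data perfectly. Attributing them to $(2,1)$ does not, yet no small change of the fitted probabilities improves that explanation. It is a *spurious* local maximum of the likelihood, that is, one that is not global.

The main theorem of Zaffalon et al. (2022a, Sect. 4) says that this cannot happen. It is used there to extend the causal EM scheme (EMCC) of Zaffalon et al. (2021) to biased data, and it reappears in Zaffalon et al. (2022b, Thm. 1; 2023, Thm. 2). The original proof builds an auxiliary causal model and appeals to a result on unbiased data. Likelihoods of incomplete data are well known to be multimodal in general, and Jaeger (2005, 2006) studies how restricted models of such data differ from unrestricted ones. We know of no earlier counterexample to this particular theorem.

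Our aim is to prove directly the parts of the theorem that are true. Global maxima need only Gibbs' inequality. This is the multinomial argument of Zaffalon et al. (2021), applied after pooling the unselected states as in Zaffalon et al. (2022a). For local maxima we use the usual EM lower bound (Dempster et al., 1977; Neal and Hinton, 1998). Under our hypotheses a single such bound is concave and reaches every value of the log-likelihood, which settles the question in a few lines.

Sect. 2 fixes the notation. Sects. 3 and 4 deal with global and local maxima, respectively. Sect. 5 contains the counterexamples and Sect. 6 concludes. The appendix holds the proofs.

## 2. Structural Causal Models

All variables take finitely many values. A partially specified structural causal model $M$ has independent exogenous variables $\mathbf U$ and endogenous variables $\mathbf X=(X_1,\dots,X_n)$, listed in topological order. A *structural equation* (SE) gives each $X_i$ as a function of its parents. Let $\theta$ collect one probability mass function (PMF) for each $U\in\mathbf U$. It ranges over a product of simplices $\Theta$ and induces a joint PMF $P_\theta$.

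The model is *quasi-Markovian* if no endogenous variable has more than one exogenous parent. It is *Markovian* if each has exactly one, which it shares with no other. The SEs of a Markovian model are *conservative* if the states of the exogenous parent of each $X_i$ list all the functions from the endogenous parents of $X_i$ to $X_i$.

In a Markovian model $P_\theta(\mathbf x)$ is a product of conditional probability tables (CPTs), whose entries are linear in $\theta$. With conservative SEs every choice of CPTs occurs: draw the values of each function independently, one from each row of the CPT.

For each $i$, fix a set $\mathbf W_i\subseteq\{X_1,\dots,X_{i-1}\}$ such that, for all $\theta$,

$$P_\theta(x_i\mid x_1,\dots,x_{i-1})=P_\theta(x_i\mid \mathbf w_i)\tag{1}$$

whenever the left-hand side is defined. The set of all predecessors qualifies. So do the sets of the c-component factorisation (Tian, 2002), which Zaffalon et al. use. Nothing about them is needed below except Eq. (1).

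## 3. Global Maxima under Selection Bias

A *selector* is a Boolean variable $S=g(\mathbf A)$, where $\mathbf A=(X_1,\dots,X_k)$. The choice $k=n$ covers every deterministic selector, and $k=0$ with $S=1$ means no selection. We write $\mathbf a$ for the first $k$ entries of $\mathbf x$.

The data consist of a multiset $\mathcal D_1$ of $d_1$ states with $S=1$, and the number $d_0$ of records with $S=0$. Put $d=d_0+d_1>0$. The log-likelihood is

$$LL(\theta)=d_0\log P_\theta(S=0)+\sum_{\mathbf x\in\mathcal D_1}\log P_\theta(\mathbf x).\tag{2}$$

Here $\log 0=-\infty$, and terms of weight zero are omitted. We assume that the data are possible under $M$. Then $LL$ is finite on the dense set of strictly positive $\theta$, and hence at every local maximum.

With $N(\cdot)$ denoting counts in $\mathcal D_1$, define

$$\hat P(S=0)=\frac{d_0}{d},\qquad \hat P(\mathbf x)=\frac{N(\mathbf a)}{d}\prod_{i>k}\frac{N(x_i,\mathbf w_i)}{N(\mathbf w_i)}\quad(\mathbf x\in\mathcal D_1).\tag{3}$$

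For $k=n$ these are plain relative frequencies. Let $LL^*$ be the right-hand side of Eq. (2) with $\hat P$ in place of $P_\theta$. Call $\theta$ *compatible* if

$$P_\theta(S=0)=\hat P(S=0)\qquad\text{and}\qquad P_\theta(\mathbf x)=\hat P(\mathbf x)\ \text{ for all }\mathbf x\in\mathcal D_1.\tag{4}$$

The theorem of Zaffalon et al. (2022a) makes two assertions:

- **(L)** $LL$ has no spurious local maximum on $\Theta$.
- **(G)** The maximum of $LL$ is $LL^*$, and it is attained exactly at the compatible $\theta$.

Assertion (G) requires a compatible $\theta$ to exist, a proviso added by Zaffalon et al. (2023). With the estimates in Eq. (3), nothing else is required.

**Theorem 1.** *For every model and selector, $LL(\theta)\le LL^*$, with equality if and only if $\theta$ is compatible. Hence (G) holds whenever a compatible $\theta$ exists, and otherwise $LL<LL^*$ everywhere.*

Eq. (3) amends the original estimate, which applies the factorisation to all $n$ variables using the counts in $\mathcal D_1$. The two agree for $k=0$. They differ only by the factor $d_1/d$ when the factorisation imposes no independence within $\mathbf A$.

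An amendment is necessary, and rescaling alone is not enough. Take two independent Boolean variables with success probabilities $s_1,s_2$, and let $(1,1)$ be the only unselected state. Observe $c$ copies each of $(0,1)$ and $(1,0)$. The likelihood is $\prod_{i} s_i^{c+d_0}(1-s_i)^c$, whose only maximiser is $s_1=s_2=(c+d_0)/d$.

- The original estimate gives $1/4$ to each observed state. For $(c,d_0)=(3,2)$ its constraints hold at $s_1=s_2=1/2$, but the maximum is at $5/8$.
- Rescaled by $d_1/d$, for $(c,d_0)=(4,1)$, it gives $2/9$. Its constraints then hold at $s_1=s_2=1/3$, but the maximum is at $5/9$.

Assertion (L) does not involve $\hat P$ and is unaffected by this choice.

## 4. Local Maxima under Selection Bias

Let $B=g^{-1}(0)$ be the set of unselected states of $\mathbf A$. Call the selector *free* if the model can rearrange the probability within $B$ at will. Precisely, for every $\eta\in\Theta$ and every PMF $\rho$ on $B$, there must be an $\eta'\in\Theta$ with

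$$P_{\eta'}(\mathbf x)=P_\eta(\mathbf x)\ \text{ for all selected }\mathbf x,\qquad P_{\eta'}(\mathbf a)=P_\eta(S=0)\,\rho(\mathbf a)\ \text{ for all }\mathbf a\in B.\tag{5}$$

**Theorem 2.** *If $M$ is quasi-Markovian and the selector is free, then (L) holds for every dataset. If moreover a compatible $\theta$ exists, the local maxima of $LL$ are exactly the compatible $\theta$, and their value is $LL^*$.*

The theorem covers zero counts and maxima on the boundary of $\Theta$. The next result gives two easily checked cases of its hypothesis.

**Proposition 3.** *The selector is free in each of the following cases:*

1. *$B$ has at most one element, as happens without selection;*
2. *$M$ can generate every PMF over $\mathbf A$, and no exogenous variable has children both inside and outside $\mathbf A$.*

Case 2 includes every conservative Markovian model in which the variables of $\mathbf A$ are pairwise adjacent, whatever the rest of the graph. The drug study of Zaffalon et al. (2022a) uses a conservative Markovian model on three pairwise adjacent variables. Its likelihood therefore satisfies (L) for every selector.

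## 5. Counterexamples

Model the data in Tab. 1 by $X=U_1$ and $Y=U_2$, with $\mathbf A=(X,Y)$. This model is Markovian and conservative, and it can realise every joint state. Write $\theta=(p,q)$, where $p=(p_0,p_1,p_2)$ and $q=(q_0,q_1)$ are the PMFs of $U_1$ and $U_2$. The likelihood is

$$L(p,q)=p_0q_0\,(p_1q_0+p_2q_1)^2.\tag{6}$$

Consider the two points

$$\theta^*=\big((\tfrac13,\tfrac23,0),(1,0)\big),\qquad \theta^\circ=\big((\tfrac13,0,\tfrac23),(\tfrac13,\tfrac23)\big).$$

One step of EMCC replaces the PMFs of all the exogenous variables $U$ by

$$\frac1d\Big(d_0\,P_\theta(U\mid S=0)+\sum_{\mathbf x\in\mathcal D_1}P_\theta(U\mid\mathbf x)\Big).\tag{7}$$

**Theorem 4.** *Assertion (L) is false. In the model above, $\theta^*$ is the only compatible point and has likelihood $4/27$, while $\theta^\circ$ is a strict local maximum with likelihood $(4/27)^2$. EMCC converges to $\theta^\circ$ from every strictly positive initialisation with $p_2q_1>3p_1q_0$.*

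The query $P(Y=1\mid\mathrm{do}(X=0))=q_1$ is thus identified by the data, with value $0$. From an open set of initialisations EMCC returns $2/3$. Its outputs need not lie within the exact bounds.

The failure does not depend on zero counts, on a ternary variable, or even on selection.

**Proposition 5.** *In each of the following settings, some dataset admits a compatible $\theta$ and also has a spurious local maximum:*

1. *the model and selector of Tab. 1, with every selected state observed and the spurious maximum strictly positive;*
2. *a conservative Markovian model with three Boolean variables;*
3. *a model with one endogenous variable, two exogenous variables and no selection.*

Thm. 4 shows that Thm. 2 fails without a free selector. Item 3 shows that it fails without quasi-Markovianity. In item 3 all the estimates discussed in Sect. 3 coincide, so it also refutes Thms. 1 and 2 of Zaffalon et al. (2023) under their own definition of compatibility.

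Item 3 also locates the gap in the original proof. That proof passes to a model with a single endogenous child of all the exogenous variables, and cites Zaffalon et al. (2021, Thm. 1) for the absence of local maxima. The cited theorem, as stated in its arXiv version, concerns global maxima only. The log-likelihood is concave in the probabilities of the observed outcomes, but this property does not pass to $\theta$.

Finally, the example can be placed in any graph with a missing arc.

**Corollary 6.** *Let $M$ be Markovian and conservative, with at least three states for each endogenous variable. Then (L) holds for all selectors and datasets if and only if the endogenous variables are pairwise adjacent. The equivalence remains true if only datasets admitting a compatible $\theta$ are considered.*

## 6. Conclusions

The likelihood of biased data characterises compatibility in every structural causal model. It can nevertheless have spurious local maxima, and Thm. 2 gives conditions that exclude them. An EMCC run should therefore contribute to a counterfactual bound only after its log-likelihood has been checked against $LL^*$. Zaffalon et al. (2023, Sect. 3) suggest such a check for detecting saddle points and incompatible data. Thm. 4 shows a third cause of failure, which a small change of initialisation does not remove. The analogue of Cor. 6 for Boolean variables is not settled here.

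## Appendix: Proofs

We use Gibbs' inequality in the following form. For weights $c_j\ge0$ with sum $c>0$, the unique PMF $\pi$ maximising $\sum_j c_j\log\pi_j$ is $\pi_j=c_j/c$. This follows from $\log t\le t-1$, which is strict for $t\neq1$.

**Proof of Thm. 1.** A compatible $\theta$ gives $LL(\theta)=LL^*$ by substitution. As $LL^*$ is finite, it remains to consider $\theta$ with $LL(\theta)$ finite. Let $T$ equal $\mathbf A$ if $S=1$ and a new symbol $*$ otherwise, and put $N(*)=d_0$. By the chain rule and Eq. (1),

$$LL(\theta)=\sum_t N(t)\log P_\theta(t)+\sum_{i>k}\ \sum_{\mathbf w_i:\,N(\mathbf w_i)>0}\ \sum_{x_i}N(x_i,\mathbf w_i)\log P_\theta(x_i\mid\mathbf w_i).$$

Apply Gibbs' inequality to the first sum and to each innermost sum. This gives $LL(\theta)\le LL^*$, and equality forces

$$P_\theta(t)=\frac{N(t)}{d},\qquad P_\theta(x_i\mid\mathbf w_i)=\frac{N(x_i,\mathbf w_i)}{N(\mathbf w_i)}.$$

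Taking $t=*$ gives the first constraint in Eq. (4). Multiplying the factors of $P_\theta(\mathbf x)$ gives the second. ∎

**Proof of Thm. 2.** The event $\mathbf X=\mathbf x$ says that every SE holds with its endogenous variables fixed by $\mathbf x$. Each of these conditions involves at most one exogenous variable. So $P_\eta(\mathbf x)=\prod_U P_\eta(U\in E_U)$ for some sets $E_U$ depending only on $\mathbf x$ (a product form also exploited by Zaffalon et al., 2020). Each factor is linear in $\eta$, so $\log P_\eta(\mathbf x)$ is concave. The first $k$ SEs show in the same way that $\log P_\eta(\mathbf a)$ is concave.

A finite local maximum of a concave function on $\Theta$ is global, which settles the case $d_0=0$. Let $d_0>0$ and let $\theta$ be a local maximum of $LL$. Put $\rho(\mathbf a)=P_\theta(\mathbf a\mid S=0)$ and define the concave function

$$F(\eta)=d_0\sum_{\mathbf a:\,\rho(\mathbf a)>0}\rho(\mathbf a)\log\frac{P_\eta(\mathbf a)}{\rho(\mathbf a)}+\sum_{\mathbf x\in\mathcal D_1}\log P_\eta(\mathbf x).$$

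By Jensen's inequality $F\le LL$. By substitution, $F(\eta)=LL(\eta)$ whenever $P_\eta(\mathbf a)=P_\eta(S=0)\rho(\mathbf a)$ on $B$, and in particular at $\eta=\theta$. Hence $\theta$ is a local maximum of $F$, and therefore a global one.

Now take any $\eta\in\Theta$, and let $\eta'$ be as in Eq. (5). Then

$$LL(\eta)=LL(\eta')=F(\eta')\le F(\theta)=LL(\theta).$$

This proves (L). The second statement follows from Thm. 1. ∎

**Proof of Prop. 3.** In case 1 take $\eta'=\eta$.

In case 2 the first $k$ SEs and the remaining ones involve disjoint sets of exogenous variables. Hence $P_\eta(\mathbf x)=P_\eta(\mathbf a)K_\eta(\mathbf x)$, where $P_\eta(\mathbf a)$ depends only on the PMFs of the first set and $K_\eta(\mathbf x)$ only on those of the second. Keep the latter PMFs. Choose the former so that $\mathbf A$ has probabilities $P_\eta(\mathbf a)$ outside $B$ and $P_\eta(S=0)\rho(\mathbf a)$ on $B$. ∎

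**Proof of Thm. 4.** Compatibility means $p_0q_0=1/3$ and $P_\theta(S=0)=2/3$. The states $(0,1)$ and $(2,0)$ must then have probability zero, so $q_1=p_2=0$ and $\theta=\theta^*$. Conversely, $\theta^*$ is compatible and $L(\theta^*)=4/27$.

On the neighbourhood $\{q_1>q_0\}$ of $\theta^\circ$ we have $p_1q_0+p_2q_1\le(1-p_0)q_1$. Therefore

$$L(p,q)\le p_0(1-p_0)^2\cdot q_0(1-q_0)^2\le(4/27)^2.\tag{8}$$

Equality holds throughout exactly when $p_0=q_0=1/3$ and $p_1=0$, that is, at $\theta^\circ$.

For EMCC, put $z=p_1q_0/(p_2q_1)$ and $r=1/(1+z)$, so that $r$ is the probability of $(2,1)$ given $S=0$. Eq. (7) produces

$$p'=\tfrac13(1,\,2-2r,\,2r),\qquad q'=\tfrac13(3-2r,\,2r),\qquad z'=z\,\frac{1+3z}{2}.$$

If initially $z<1/3$, then $z$ decreases geometrically to zero. Hence $r\to1$ and the iterates tend to $\theta^\circ$. ∎

**Proof of Prop. 5.**

*Item 1.* Take strictly positive rational points $\theta_j\to\theta^*$. Let $t$ range over the four selected states and the outcome $S=0$. For each $j$, choose a dataset with relative frequencies $P_{\theta_j}(t)$, so that $\theta_j$ is compatible. The $d$-th root of its likelihood is

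$$G_j(\theta)=\prod_t P_\theta(t)^{P_{\theta_j}(t)}.$$

At each strictly positive point, $G_j\to L^{1/3}$. Keeping only the factors for $(0,0)$ and $S=0$ shows that $G_j\le L^{1/3}+o(1)$ uniformly on $\Theta$.

On the set $\{q_0=q_1\}$ we have $L=p_0(1-p_0)^2/8\le1/54<L(\theta^\circ)$. Fix a strictly positive point near $\theta^\circ$ with $q_1>q_0$ and $L>1/54$. For large $j$, the value of $G_j$ at that point exceeds all its values on $\{q_0=q_1\}$. A maximiser of $G_j$ on the compact set $\{q_1\ge q_0\}$ therefore has $q_1>q_0$, and is a local maximum on $\Theta$.

This maximiser is strictly positive, because each coordinate of $\theta$ is a factor of the probability of some selected state. By Eq. (8) its value is at most $(4/27)^{2/3}+o(1)$, whereas $G_j(\theta_j)\to(4/27)^{1/3}$. So it is spurious for large $j$.

*Item 2.* Let $X_i=U_i$ be Boolean with success probability $s_i$, for $i=1,2,3$. Let the unselected states be $(0,0,0)$ and $(1,1,1)$, with $\mathcal D_1=\{(1,0,0)\}$ and $d_0=1$. The likelihood is

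$$s_1(1-s_2)(1-s_3)\,\big[(1-s_1)(1-s_2)(1-s_3)+s_1s_2s_3\big].$$

At $(1,\frac12,\frac12)$ both its value and its derivative in $s_1$ equal $1/16$. Near that point it is therefore bounded by its value at $s_1=1$, namely $s_2(1-s_2)s_3(1-s_3)\le1/16$. The point $(\frac12,0,0)$ is compatible and has likelihood $1/4$.

*Item 3.* Keep $U_1$ and $U_2$ from Thm. 4. Let $V=0$ if $(U_1,U_2)=(0,0)$, let $V=1$ if $(U_1,U_2)$ is $(1,0)$ or $(2,1)$, and let $V=2$ otherwise. The three complete observations $0,1,1$ of $V$ have the likelihood in Eq. (6), and $\theta^*$ reproduces their relative frequencies. By Thm. 4, $\theta^\circ$ is a spurious local maximum. ∎

**Proof of Cor. 6.** If the variables are pairwise adjacent, the chain rule shows that $M$ generates every PMF over $\mathbf X$. Prop. 3 with $k=n$ and Thm. 2 then give (L).

Otherwise, let $X$ and $Y$ be non-adjacent, let $\mathbf Z$ collect the other endogenous variables, and number all states from $0$. Take $k=n$. Let the unselected states of $(X,Y,\mathbf Z)$ be $(1,0,\mathbf 0)$ and $(2,1,\mathbf 0)$, with $\mathcal D_1=\{(0,0,\mathbf 0)\}$ and $d_0=2$.

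The endogenous parents of $X$ and of $Y$ all lie in $\mathbf Z$. Let $p$ and $q$ be the rows of their CPTs for $\mathbf Z=\mathbf 0$, which depend continuously on $\theta$. Then $P_\theta(x,y,\mathbf 0)\le p_xq_y$, so the likelihood is at most $L(p,q)$. Equality holds if every variable in $\mathbf Z$ follows the constant function $0$ with probability one, a choice that leaves $p$ and $q$ arbitrary.

Make that choice and take $(p,q)=\theta^\circ$, padded with zeros. Eq. (8) still holds on $\{q_1>q_0\}$, since $p_1+p_2\le1-p_0$ and $q_1\le1-q_0$. We thus obtain a local maximum with likelihood $(4/27)^2$. Taking $(p,q)=\theta^*$ instead gives a compatible point with likelihood $4/27$. ∎
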